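# A Sharp Noise Floor for the Postsynaptic Potential of a Well-Mixed Synapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The postsynaptic membrane smooths the random activation of receptors by neurotransmitters (NTs). Using a chemical master equation (CME), Lotter, Schäfer, and Schober observed numerically that the coefficient of variation (CoV) of the postsynaptic potential (PSP) settles at a small constant. We determine how small this constant can be. We consider their CME with constant rates, which describes a well-mixed cleft, together with their linear membrane model and a single release of $N_0$ solute NTs. We prove that the late-time CoV of the PSP, its signal-weighted time average, and the CoV of the area under the PSP are all at least $1/\sqrt{N_0}$. This holds for every number of receptors and all rate constants, and it is sharp for every $N_0$ and every number of receptors. We also find the price of a strong response. For a fixed number of receptors and a prescribed normalized mean area $\rho$, the least CoV of the area is asymptotic to $\frac{\sinh(\rho/2)}{\rho/2}N_0^{-1/2}$ as $N_0\to\infty$. Examples show that the floor can fail if the NTs start bound or if binding is switched off externally, and that it does not apply at individual time instants.

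## I. Introduction

A chemical synapse converts a pulse of NTs into a voltage transient. The NTs bind reversibly to a finite number of receptors until enzymes remove them, and the membrane integrates the resulting current. All these reactions are random. For natural and synthetic synapses alike, one would like to know how reproducible the response to a given number of NTs can be.

Lotter, Schäfer, and Schober [1] modeled this system by a CME and computed the variance of the PSP from the autocovariance of the receptor occupancy. In their examples, the CoV of the occupancy diverges with time, whereas the CoV of the PSP levels off. They concluded that the membrane mitigates synaptic noise. It was left open how far this mitigation can be pushed by choosing the number of receptors and the reaction rates.

If the NTs did not interact, the answer would be elementary. The total bound time of one NT would be exponential with an atom at zero, so the area under the PSP would have a CoV of at least $1/\sqrt{N_0}$. However, NTs compete for receptors. Competition can make the instantaneous statistics narrower than binomial [1], [2], and a saturated receiver is insensitive to fluctuations in the number of NTs. Hence, one might expect a well-designed saturating synapse to beat $1/\sqrt{N_0}$.

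The known general bounds do not exclude this. Aldous and Shepp [3] proved that the absorption time of a Markov chain with $M$ transient states has a CoV of at least $1/\sqrt M$. A bound of this form underlies the analysis of single-photon responses in rods [4]. For a synapse with $C$ receptors, however, $M$ is of order $N_0\min(N_0,C)$. Kinetic uncertainty relations [5]–[7] replace $M$ by the expected number of transitions, which is unbounded when binding is fast. The entropic bound in [7] counts the irreversible transitions, here $N_0$, but adds a rate-dependent entropy production term. The sharper relations in [8], [9] concern ergodic processes observed for a long time and do not cover a single transient.

In this paper, we show that in a well-mixed synapse only the $N_0$ degradation events count. Our contributions, all for constant rates and initially solute NTs, are as follows.

1. We prove that three measures of PSP noise, including the late-time CoV observed in [1], are at least $1/\sqrt{N_0}$. No large-system limit or moment closure is used.
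2. We show that this value is the exact infimum over the rates for every $N_0$ and $C$.
3. For fixed $C$ and $N_0\to\infty$, we determine the exact trade-off between the mean and the CoV of the area under the PSP.

From [3] we take the idea of expressing the variance as the quadratic variation of a martingale. The new ingredients are a closed equation for the effect of saturation on the remaining response and a matching bound on the probability flux of the CME.

Section II describes the model, and Section III states the main results. Section IV develops the properties of the CME on which they rest. Section V gives examples which delimit their scope, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. The Chemical Master Equation

Let $S(t)$ and $O(t)$ be the numbers of solute NTs and occupied receptors, and let $X(t)=(S(t),O(t))$. There are $C\ge1$ receptors, and $X(0)=(N_0,0)$ with $N_0\ge1$. From state $(s,o)$, the transitions are

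$$
\begin{aligned}
&\text{binding:} && (s,o)\to(s-1,o+1) &&\text{at rate } \kappa_{\rm a}s(C-o),\\
&\text{unbinding:} && (s,o)\to(s+1,o-1) &&\text{at rate } \kappa_{\rm d}o,\\
&\text{degradation:} && (s,o)\to(s-1,o) &&\text{at rate } \kappa_{\rm e}s.
\end{aligned}\tag{1}
$$

We write $P_t(s,o)=\Pr\{X(t)=(s,o)\}$ and call $n=s+o$ the *level* of the state.

In [1], the binding rate is proportional to the ratio of the mean NT concentration at the membrane to the mean number of solute NTs, and so it depends on time. This ratio is constant when the solute NTs are spread uniformly across the cleft. We study this *well-mixed* case. Except in Section V-C, $\kappa_{\rm a}$, $\kappa_{\rm d}$, and $\kappa_{\rm e}$ are arbitrary positive constants. The chain is then absorbed in $(0,0)$ at a time $T_0$ which has an exponential tail.

### B. The Postsynaptic Potential

As in [1], the depolarization is

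$$
V(t)=\beta\int_0^t e^{-\alpha(t-u)}O(u)\,du,\qquad \alpha,\beta>0,
$$

with mean $v(t)$ and standard deviation $\sigma_V(t)$. Define

$$
Q_t=\int_t^\infty O(u)\,du,\qquad Q=Q_0 .
$$

The area under the PSP is $\beta Q/\alpha$. We consider the noise measures

$$
c_{\rm area}=\frac{\sqrt{\operatorname{Var}Q}}{\mathbb E Q},\qquad
c_{\rm avg}=\frac{\int_0^\infty\sigma_V(t)\,dt}{\int_0^\infty v(t)\,dt},\qquad
c_\infty=\lim_{t\to\infty}\frac{\sigma_V(t)}{v(t)} .
$$

The second is the time average of the CoV of $V(t)$, weighted by the mean signal. The third is the plateau observed in [1].

## III. The Noise Floor

In this section, we first state the lower bound and its sharpness. We then quantify how the least possible noise grows with the size of the response.

### A. The Lower Bound

**Theorem 1.** *Consider (1) with constant positive rates, $X(0)=(N_0,0)$, and any $N_0,C\ge1$.*

*(i) For every bounded, nonnegative, nondecreasing function $w$,*

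$$
\operatorname{Var}\int_0^\infty w(t)O(t)\,dt\;\ge\;\frac{\mathbb EQ}{N_0}\int_0^\infty w(t)^2\,\mathbb E[O(t)]\,dt\;\ge\;\frac1{N_0}\Big(\mathbb E\int_0^\infty w(t)O(t)\,dt\Big)^2. \tag{2}
$$

*(ii) For every $\alpha>0$, the limit $c_\infty$ exists in $(0,\infty]$, and*

$$
\min\{c_{\rm area},\,c_{\rm avg},\,c_\infty\}\ge 1/\sqrt{N_0}.
$$

*(iii) For fixed $N_0$, $C$, and $\alpha$, the infimum of each of the three measures over $(\kappa_{\rm a},\kappa_{\rm d},\kappa_{\rm e})$ equals $1/\sqrt{N_0}$.*

The proof is given in Appendix A.

Thus, the floor does not depend on the number of receptors. It is approached when three conditions hold: each NT binds many times, the receptors are rarely occupied, and clearance is fast compared with the membrane.

### B. The Price of a Strong Response

Rarely occupied receptors produce a weak signal. To account for signal strength, define

$$
\rho=\kappa_{\rm e}\,\mathbb EQ/C .
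$$

This is the mean area in units of the area produced by occupying all receptors for one mean NT lifetime $1/\kappa_{\rm e}$. Let $c^*(N_0,C,\rho)$ be the infimum of $c_{\rm area}$ over all constant positive rates which give the value $\rho$.

**Theorem 2.** *For every fixed $C\ge1$ and $\rho>0$,*

$$
\lim_{N_0\to\infty}\sqrt{N_0}\;c^*(N_0,C,\rho)=\frac{\sinh(\rho/2)}{\rho/2}.
$$

The proof is given in Appendix B.

For $\rho=1,2,4,8$, the limit is approximately $1.04$, $1.18$, $1.81$, and $6.82$. A moderate response therefore costs little precision, but beyond that the penalty grows exponentially.

## IV. Analysis of the Chemical Master Equation

In this section, we first study the expected remaining response as a function of the state. We then bound the net unbinding flux of the CME. Finally, we combine the two into a variance inequality.

Here and in the Appendix, time is measured in units of $1/\kappa_{\rm d}$, and

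$$
a=\kappa_{\rm a}/\kappa_{\rm d},\qquad \varepsilon=\kappa_{\rm e}/\kappa_{\rm d},\qquad k_o=a(C-o)/\varepsilon .
$$

The generator of (1) is denoted by $\mathcal L$. Terms with a vanishing prefactor are read as zero.

### A. The Remaining Response

Let $U(s,o)$ be the mean of $Q$ when the chain starts in $(s,o)$. For $s\ge1$, define

$$
g(s,o)=U(s,o)-U(s-1,o),\qquad \delta(s,o)=U(s-1,o+1)-U(s,o),
$$

where $\delta$ requires $o<C$. Thus, $g$ is the loss caused by a degradation, and $\delta$ is the gain caused by a binding. The backward equation $-\mathcal LU=o$ reads

$$
\varepsilon s\,g(s,o)=\varepsilon s\,k_o\,\delta(s,o)+o\,[1-\delta(s+1,o-1)]. \tag{3}
$$

Taking $s=0$ shows that $\delta(1,\cdot)=1$. For $s\ge0$ and $0\le o<C$, define $\tau$ by

$$
\delta(s+2,o)=1-(s+1)\,\tau(s,o). \tag{4}
$$

The function $\tau$ would vanish if the NTs did not compete. Equation (3) becomes

$$
g(s,o)=k_o\,\delta(s,o)+\eta(s,o)/\varepsilon,\qquad \eta(s,o)=o\,\tau(s-1,o-1). \tag{5}
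$$

For $s\ge2$ and $o<C$, the definitions also give

$$
g(s-1,o+1)-g(s,o)=\delta(s,o)-\delta(s-1,o). \tag{6}
$$

**Lemma 1.** *The following statements hold.*

*(a) $0<\tau(s,o)\le\min\big\{\frac{a}{1+a(s+1)},\frac a{1+\varepsilon}\big\}$.*

*(b) $\tau$ is nonincreasing in $s$ and nondecreasing in $o$.*

*(c) $0<\delta\le1$, and $\delta$ is nonincreasing in $s$ and in $o$.*

*(d) $0<g\le k_0$, and $g$ is nonincreasing in $s$.*

The proof is given in Appendix C.

### B. The Net Unbinding Flux

The next lemma limits the rate at which the receptors can empty. Its first inequality is where we need the NTs to start in solution.

**Lemma 2.** *For each state $(s,o)$ with $s\ge1$ and $o<C$, there is a number $y^*\in[0,1]$ such that*

$$
(o+1)\,P_t(s-1,o+1)\le\varepsilon s\,(k_o+y^*)\,P_t(s,o)\qquad\text{for all }t\ge0, \tag{7}
$$

*and*

$$
y^*\,\frac{1+\eta(s,o)}{\varepsilon}\le(1-y^*)(k_o+y^*)\,\delta(s,o). \tag{8}
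$$

The proof is given in Appendix D. There, $y^*$ is obtained from the quasi-stationary distribution of the level containing $(s,o)$.

### C. A Variance Inequality

The process $\int_0^tO(u)\,du+U(X(t))$ is a square-integrable martingale with limit $Q$. Its quadratic variation is the sum of the squared jumps of $U(X)$. Hence,

$$
\mathbb E\big[\operatorname{Var}(Q_t\mid X(t))\big]=\int_t^\infty\mathbb E[\Gamma(X(u))]\,du, \tag{9}
$$

where

$$
\Gamma(s,o)=\varepsilon s\,g(s,o)^2+\varepsilon s\,k_o\,\delta(s,o)^2+o\,\delta(s+1,o-1)^2 .
$$

Define $W(s,o)=U(s,o)^2/(s+o)$, with $W(0,0)=0$.

**Lemma 3.** *For every $t\ge0$, $\operatorname{Var}Q_t\ge\mathbb E[W(X(t))]$.*

The proof is given in Appendix E. At $t=0$, the lemma states that $c_{\rm area}\ge1/\sqrt{N_0}$.

## V. Examples

### A. Comparison With General Bounds

The default synapse in [1] has $N_0=2000$ and $C=203$. For these numbers and any constant rates, Theorem 1 gives a floor of about $2.2\%$.

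The variable $Q$ is the absorption time of a time-changed chain on the $385{,}497$ states with $o\ge1$, so the bound of [3] gives about $0.16\%$. The kinetic bound [7] gives $c_{\rm area}^2\ge1/(N_0+2\kappa_{\rm d}\mathbb EQ)$. This has the right order when each NT binds only a few times. However, it tends to zero in the fast-binding regime in which the floor is approached.

### B. Initially Bound NTs

Theorem 1 does not extend to arbitrary initial states. Take two NTs, $C=2$, $\kappa_{\rm d}=\kappa_{\rm e}=1$, and $\kappa_{\rm a}=1/2$, and start in $(0,2)$. The backward and forward equations have the following solutions.

| State | $(0,2)$ | $(1,1)$ | $(2,0)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|---|
| $U$ | $11/3$ | $8/3$ | $11/6$ | $2$ | $1$ |
| Expected total time in the state | $2/3$ | $2/3$ | $1/6$ | $5/3$ | $1$ |

Therefore, $\mathbb EQ=11/3$ and $\mathbb E[Q^2]=2\,\mathbb E\int_0^\infty O(t)\,U(X(t))\,dt=20$. It follows that

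$$
c_{\rm area}^2=59/121<1/2 .
$$

Competition can thus beat the floor when the NTs start bound.

### C. Individual Time Instants and Time-Dependent Binding

Fix $T>0$, put $m=\min(N_0,C)$, and let $\kappa_{\rm a}\to\infty$. The expected number of bindings in $[0,T]$ is at most $m+\kappa_{\rm d}mT$. Hence, the expected time in $[0,T]$ during which $S\ge1$ and $O<m$ is at most $(m+\kappa_{\rm d}mT)/\kappa_{\rm a}$, which tends to zero. The level can fall below $m$ only during this time. Moreover, on levels $n\ge m$, $O<m$ implies $S\ge1$. Thus, $\int_0^T(m-O(t))\,dt\to0$ in probability.

This has two consequences. First, the CoV of $V(T)$ tends to zero, so there is no floor at an individual time instant. Second, suppose that $\kappa_{\rm a}$ is set to zero at time $T$. Then $Q_T$ is a sum of at most $m$ exponential variables of rate $\kappa_{\rm d}$. Letting $\kappa_{\rm a}\to\infty$ and then $T\to\infty$ gives $c_{\rm area}\to0$. Hence, no floor holds for arbitrary time-dependent binding rates.

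In contrast, a pure propagation delay preserves the floor. Suppose that the binding rate is zero up to some fixed time and constant afterwards. Given the number of NTs which survive the delay, (2) shows that $Z=\int_0^\infty wO\,dt$ has a conditional second moment of at least $1+1/N_0$ times its squared conditional mean. By Jensen's inequality, the same holds without conditioning.

## VI. Conclusion

For a well-mixed synapse with a linear membrane and a single release of solute NTs, the noise mitigation observed in [1] has an exact limit. The late-time CoV, the signal-weighted average CoV, and the CoV of the area can each be brought arbitrarily close to $1/\sqrt{N_0}$, but not below it. A synthetic synapse of this kind therefore needs at least $1/c^2$ NTs to reach a CoV of $c$ in any of these measures, whatever its receptors. If a normalized area $\rho$ is also required, then for fixed $C$ and large $N_0$ the least CoV of the area rises by the factor $\sinh(\rho/2)/(\rho/2)$.

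We have not proved the floor for the time-dependent binding rate which [1] derives from diffusion at finite speed. By Section V-C, such an extension would have to use the particular shape of that rate.

## Appendix

### A. Proof of Theorem 1

*Part (i).* We first show that $\operatorname{Cov}(O(t_1),O(t_2))\ge0$, by an argument in the spirit of Harris [10]. In the coordinates $(n,o)$, each transition changes one coordinate by one. The binding rate is nondecreasing in $n$, the unbinding rate does not depend on $n$, and the degradation rate is nonincreasing in $o$. Hence, two copies of the chain can be coupled so as to preserve the coordinatewise order of $(n,o)$. In particular, $f_u(x)=\mathbb E[O(u)\mid X(0)=x]$ is nondecreasing in this order.

For $t_1\le t_2$, the martingales $f_{t_1-t}(X(t))$ and $f_{t_2-t}(X(t))$, $0\le t\le t_1$, therefore never jump in opposite directions. The covariance is the expected sum of the products of their jumps, so it is nonnegative.

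Put $\lambda=\mathbb EQ/N_0$. By Lemma 1(c) and (d), every state on a level $1\le n\le N_0$ satisfies

$$
U(s,o)/n\ge U(n,0)/n\ge\lambda .
$$

Thus, $W\ge\lambda U$. For $t\le t'$, the nonnegative autocovariance and Lemma 3 give

$$
\operatorname{Cov}(Q_t,Q_{t'})\ge\operatorname{Var}Q_{t'}\ge\lambda\,\mathbb EQ_{t'} .
$$

We may take $w$ right-continuous. Then $\int_0^\infty wO\,dt=\int_{[0,\infty)}Q_t\,dw(t)$, where $dw$ has mass $w(0)$ at zero. The variance of this integral is at least

$$
\lambda\iint\mathbb EQ_{\max(t,t')}\,dw(t)\,dw(t')=\lambda\int_0^\infty w(u)^2\,\mathbb E[O(u)]\,du .
$$

The second inequality in (2) is the Cauchy–Schwarz inequality.

*Part (ii).* The choice $w=1$ bounds $c_{\rm area}$. Minkowski's inequality gives $c_{\rm avg}\ge c_{\rm area}$.

The CoV of $V(t)$ equals that of $Z_t=\int_0^te^{\alpha u}O(u)\,du$, which increases to an almost surely finite limit $Z_\infty$. If $\mathbb EZ_\infty<\infty$, monotone convergence shows that $c_\infty$ exists and equals the CoV of $Z_\infty$, which may be infinite. Applying (2) to $w(u)=\min(e^{\alpha u},M)$ and letting $M\to\infty$ gives the bound.

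If $\mathbb EZ_\infty=\infty$, then $Z_t/\mathbb EZ_t$ has mean one and tends to zero almost surely. It cannot be bounded in $L^2$ along any sequence $t\to\infty$, so $c_\infty=\infty$.

*Part (iii).* There are exactly $N_0$ degradations. The expected numbers of unbindings and of bindings both equal $\mathbb EQ$. By (9) and Lemma 1,

$$
\operatorname{Var}Q\le N_0k_0^2+2\,\mathbb EQ .
$$

Furthermore, $\mathbb EQ=k_0\sum_{n=1}^{N_0}\delta(n,0)$, and $1-aN_0\le\delta(n,0)\le1$. For $aN_0<1$, we obtain

$$
N_0\,c_{\rm area}^2\le\frac{1+2/k_0}{(1-aN_0)^2}.
$$

The right-hand side tends to one if $\varepsilon=a^2$ and $a\to0$.

For the other two measures, fix $a$ and $\varepsilon$. Multiplying all three rates by a common large factor is equivalent to letting $\alpha\to0$. For sufficiently small $\alpha_0$ and all $\alpha\le\alpha_0$, every $Z_t$ is dominated by $CT_0e^{\alpha_0T_0}\in L^2$. Hence, $Z_\infty\to Q$ and $Z_{x/\alpha}\to Q$ in $L^2$ for each $x>0$. Consequently, $c_\infty\to c_{\rm area}$ and

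$$
c_{\rm avg}=\frac1{\mathbb EQ}\int_0^\infty e^{-x}\sqrt{\operatorname{Var}Z_{x/\alpha}}\;dx\to c_{\rm area}. \qquad\blacksquare
$$

### B. Proof of Theorem 2

All sums run over $1\le n\le N_0$. Let $\gamma_n=g(n,0)$, so that $\mathbb EQ=\sum\gamma_n$, and let $\underline\gamma_n$ be the minimum of $g$ on level $n$. By (6),

$$
\gamma_n-g(n-j,j)=\sum_{i=0}^{j-1}\big[\delta(n-i-1,i)-\delta(n-i,i)\big].
$$

By Lemma 1(c), the terms are nonnegative, and for each $i<C$ their sum over $n$ is at most one. Thus, $\gamma_n$ is the maximum of $g$ on level $n$, and $\sum(\gamma_n-\underline\gamma_n)\le C$.

Put $\ell_n=k_0/(1+a(n-1))$. By (4), (5), and Lemma 1(a), $\gamma_n\ge\ell_n$. For $n>C$, the same facts give $\underline\gamma_n\le g(n-C,C)\le\ell_{n-C+1}$. For $n\le C$, we have $\underline\gamma_n\le k_0$. Hence,

$$
0\le\sum(\gamma_n-\ell_n)\le C(1+k_0).
$$

Each level is left by exactly one degradation, so (9) gives $\sum\underline\gamma_n^2\le\operatorname{Var}Q\le\sum\gamma_n^2+2\,\mathbb EQ$. Since $\underline\gamma_n$, $\gamma_n$, and $\ell_n$ lie in $[0,k_0]$, it follows that

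$$
-2k_0C\le\operatorname{Var}Q-\sum\ell_n^2\le2k_0C(1+k_0)+2\,\mathbb EQ .
$$

Let $\zeta=aN_0$, and recall that $\mathbb EQ=C\rho/\varepsilon$. Comparing $\sum\ell_n$ and $\sum\ell_n^2$ with integrals, we obtain

$$
0\le\rho-\ln(1+\zeta)\le\varepsilon+a(C+1), \tag{10}
$$

$$
-2\zeta\varepsilon\le N_0\rho^2c_{\rm area}^2-\frac{\zeta^2}{1+\zeta}\le\zeta(a+2\varepsilon+2aC)+\frac{2N_0\varepsilon\rho}{C}. \tag{11}
$$

Now fix $C$ and $\rho$, and let $N_0\to\infty$. By (10), $\zeta\le e^\rho-1$, so $a\to0$. If also $\varepsilon\to0$, then $\zeta\to e^\rho-1$ and $\zeta^2/(1+\zeta)\to4\sinh^2(\rho/2)$.

For the upper bound, take $\varepsilon=N_0^{-2}$. Since $\mathbb EQ$ is continuous in $a$ and $k_0\le\mathbb EQ\le N_0k_0$, some $a$ gives the prescribed $\rho$. The right-hand side of (11) then tends to zero.

For the lower bound, it suffices by (11) to show that $c_{\rm area}\to0$ forces $\varepsilon\to0$. Let $I\subset(0,\infty)$ be an interval. If $Q\in I$, then the last unbinding occurs while $\int_0^tO(u)\,du\in I$. Therefore,

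$$
\Pr\{Q\in I\}\le\mathbb E\int_0^\infty O(t)\,\mathbf 1\Big\{\int_0^tO(u)\,du\in I\Big\}\,dt\le|I| .
$$

For $c_{\rm area}<1/2$, let $I$ consist of the points within two standard deviations of $\mathbb EQ$. Chebyshev's inequality gives $3/4\le4c_{\rm area}\,\mathbb EQ$. Hence, $c_{\rm area}\to0$ implies $\mathbb EQ\to\infty$, and so $\varepsilon=C\rho/\mathbb EQ\to0$. $\blacksquare$

### C. Proof of Lemma 1

*Step 1: A closed equation for $\tau$.* Write $r=C-1-o$. Apply (6) at $(s+2,o)$, multiply by $\varepsilon$, and substitute (4) and (5). This gives

$$
\big[1+\varepsilon+a(r+s+1)\big]\tau-\mathcal L'\tau=a, \tag{12}
$$

where $\mathcal L'$ is the generator of (1) with $C-1$ receptors.

For a positive function $h$, put $\chi=h\tau/a$. Multiply the rate of each transition $x\to x'$ of $\mathcal L'$ by $h(x)/h(x')$, and call the resulting generator $\tilde{\mathcal L}$. Then (12) takes the form

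$$
\tilde{\mathcal L}\chi+h(1-\chi)-p\,\chi=0. \tag{13}
$$

We use two choices of $h$, for which direct substitution gives the following rates.

| | First choice | Second choice |
|---|---|---|
| $h$ | $1+a(s+1)$ | $1+\varepsilon+a(r+1)$ |
| Binding rate | $ar\big(s+\frac{as}{1+as}\big)$ | $as\big(r+\frac{ar}{1+\varepsilon+ar}\big)$ |
| Unbinding rate $q$ | $\frac{oh}{h+a}$ | $\frac{oh}{h+a}$ |
| Degradation rate | $\varepsilon\big(s+\frac{as}{1+as}\big)$ | $\varepsilon s$ |
| $p$ | $\frac{ar+\varepsilon}{1+as}+\frac{ao}{h+a}$ | $\frac{as(1+\varepsilon)}{1+\varepsilon+ar}+\frac{ao}{h+a}$ |

In both cases $p\ge0$. Hence, (13) says that $\chi$ is the probability that the chain $\tilde{\mathcal L}$ leaves through an exit of rate $h$ before it leaves through an exit of rate $p$. In particular, $0<\chi\le1$, which proves (a).

*Step 2: Monotonicity.* For the first choice, call the $h$-exit $\top$ and the $p$-exit $\bot$. For the second choice, interchange these names. Denote the exit rates by $p_\top$ and $p_\bot$. In both cases, the table shows the following.

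- The binding rate is nondecreasing in $s$ and nonincreasing in $o$. The degradation rate is a nondecreasing function of $s$ alone.
- The rate $p_\top$ is nondecreasing, and $p_\bot$ is nonincreasing, in both $s$ and $o$.
- The sum $q+p_\top$ is nondecreasing in $o$, and $q+p_\bot$ is nonincreasing in $s$.

Couple two copies of the chain, where the upper copy has one extra molecule. Transitions and exits of the same kind occur jointly at the smaller of the two rates. We examine the remaining excess rates. An excess exit sends the upper copy to $\top$ or the lower copy to $\bot$.

Suppose that the extra molecule is solute. An excess binding or degradation occurs in the upper copy, and it binds or removes the extra molecule. An excess unbinding in the lower copy leaves the copies differing by one bound molecule. The excess unbinding rate of the upper copy is at most the excess $\bot$-rate of the lower copy, so each such unbinding can be paired with such an exit.

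Suppose that the extra molecule is bound. The degradation rates agree. An excess binding occurs in the lower copy and leaves the copies differing by one solute molecule, as does an excess unbinding in the upper copy. The excess unbinding rate of the lower copy is at most the excess $\top$-rate of the upper copy, and we pair these events as before.

Under this coupling, the upper copy ends in $\top$ whenever the lower copy does. Hence, $\chi$ is nondecreasing in $s$ and $o$ for the first choice, and nonincreasing in $s$ and $o$ for the second.

*Step 3: Consequences.* The first $h$ does not depend on $o$, and the second does not depend on $s$. This proves (b). With the first choice,

$$
1-\delta(s+2,o)=\frac{a(s+1)}{1+a(s+1)}\,\chi(s,o).
$$

Together with $\delta(1,\cdot)=1$, this proves (c). Finally, (d) follows from (5), (a)–(c), and $k_o+ao/\varepsilon=k_0$. $\blacksquare$

### D. Proof of Lemma 2

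Fix a level $n\ge1$. Put $m=\min(n,C)$, index the states of the level by $j=o\in\{0,\dots,m\}$, and write $s_j=n-j$. Let $A_n$ be the block of the CME matrix which acts within level $n$, including the loss by degradation.

A positive vector $\mu$ on this level is described, up to a factor, by the numbers $y_0,\dots,y_{m-1}$ defined through

$$
(j+1)\mu_{j+1}=\varepsilon s_j(k_j+y_j)\mu_j. \tag{14}
$$

Set $y_m=0$, and set $x_j=y_j/(k_j+y_j)$ for $j<m$. The net flux from $j+1$ to $j$ is $J_j=\varepsilon s_jy_j\mu_j$. With $J_{-1}=0$,

$$
(A_n\mu)_j=J_j-J_{j-1}-\varepsilon s_j\mu_j=-H_j\mu_j,\qquad H_j=\varepsilon s_j(1-y_j)+j\,x_{j-1}. \tag{15}
$$

*Step 1: An eigenvector with nonincreasing $y_j$.* On the simplex $1\ge y_0\ge\dots\ge y_{m-1}\ge0$, consider the continuous vector field

$$
F_j=H_j-H_{j+1}=\varepsilon(1-y_j)-\varepsilon(s_j-1)(y_j-y_{j+1})+jx_{j-1}-(j+1)x_j,\qquad 0\le j<m .
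$$

If $y_0=1$, then $F_0\le0$. If $y_{m-1}=0$, then $F_{m-1}\ge0$. If $y_j=y_{j+1}=y$ for some $j\le m-2$, then

$$
F_j-F_{j+1}=\varepsilon(s_j-2)(y-y_{j+2})+(j+2)(x_{j+1}-x_j)-j(x_j-x_{j-1}).
$$

The sequence $\varphi_i=y/(k_i+y)$, $0\le i<C$, is nondecreasing and convex. We have $x_j=\varphi_j$, $x_{j+1}=\varphi_{j+1}$, and, if $j\ge1$, $x_{j-1}\ge\varphi_{j-1}$. Hence, $F_j-F_{j+1}\ge0$.

Thus, $F$ lies in the tangent cone of the simplex at every point. By Brouwer's theorem, the map which sends $y$ to the projection of $y+F(y)$ onto the simplex has a fixed point. There, $F$ also lies in the normal cone, so $F=0$.

From now on, $y_j$ denotes this solution, $\mu=\mu^{(n)}$ the corresponding vector, and $H=H^{(n)}$ the common value of the $H_j$. For the state $(n-j,j)$, we take $y^*=y_j$.

*Step 2: Proof of (7).* Let $\mathcal K_n$ be the closed convex cone of vectors $(f_j\mu_j)_j$ with $f$ nonnegative and nonincreasing. By (14), it suffices to show that the restriction of $P_t$ to level $n$ lies in $\mathcal K_n$.

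Since $A_n\mu=-H\mu$, we have $A_n(f\mu)=(\mathcal Bf-Hf)\mu$, where

$$
(\mathcal Bf)_j=b_j^+(f_{j+1}-f_j)+b_j^-(f_{j-1}-f_j).
$$

The coefficients are positive, except that $b_0^-=b_m^+=0$. A birth–death semigroup preserves monotone functions, so $\exp(tA_n)$ preserves $\mathcal K_n$.

Next, we show that degradation maps $\mathcal K_{n+1}$ into $\mathcal K_n$. Products of nonnegative nonincreasing sequences are nonincreasing, so it is enough to treat $\nu_j=(n+1-j)\mu_j^{(n+1)}$, $0\le j\le m$. This vector satisfies (14) on level $n$ with the numbers $y^{(n+1)}_j$ of level $n+1$. By (15), $f=\nu/\mu^{(n)}$ obeys

$$
(\mathcal Bf)_j=\big[H^{(n)}-H^{(n+1)}+\varepsilon(1-y_j^{(n+1)})\big]f_j .
$$

The bracket is nondecreasing in $j$. Hence, $\mathcal Bf\le0$ below some index and $\mathcal Bf\ge0$ from that index on. Induction upward from $j=0$ in the first range, and downward from $j=m$ in the second, shows that $f$ is nonincreasing.

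The initial distribution is concentrated on $j=0$ and so lies in $\mathcal K_{N_0}$. Variation of constants and downward induction on $n$ now give (7).

*Step 3: Proof of (8).* Write $g_j=g(s_j,j)$ and $\delta_j=\delta(s_j,j)$. For $s_j\ge1$, put

$$
G_j=g_j+y_j\delta_j+1/\varepsilon .
$$

We claim that $G_j$ is nonincreasing. Suppose that $j<m$ and $s_j\ge2$, and let $\delta'=\delta(s_j-1,j)$. By Lemma 1(c) and Step 1, $\delta_j\le\delta'$ and $y_{j+1}\delta_{j+1}\le y_j\delta'$. With (6), this gives

$$
G_{j+1}-G_j\le-(1-y_j)(\delta'-\delta_j)\le0 .
$$

Put $D_j=(j+1)\mu_{j+1}\delta_j$ for $0\le j<m$, and $D_{-1}=D_m=0$. Equations (3), (14), and (15) give, for $0\le i\le m$,

$$
D_i-D_{i-1}=\mu_i(\varepsilon s_iG_i-n),\qquad J_i-J_{i-1}=\mu_i(\varepsilon s_i-H).
$$

For $j<m$, it follows that

$$
\begin{aligned}
D_j-G_jJ_j&=\sum_{i\le j}\mu_i\big[\varepsilon s_i(G_i-G_j)+HG_j-n\big]\\
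&=\sum_{i>j}\mu_i\big[\varepsilon s_i(G_j-G_i)+n-HG_j\big].
\end{aligned}
$$

If $HG_j\ge n$, the first sum is nonnegative. Otherwise, the second is. Dividing by $\varepsilon s_j\mu_j$ yields $(k_j+y_j)\delta_j\ge y_jG_j$. By (5), this is (8). $\blacksquare$

### E. Proof of Lemma 3

Since $\mathbb E[W(X(t))]=-\int_t^\infty\mathbb E[\mathcal LW(X(u))]\,du$, it suffices by (9) to prove that

$$
\mathbb E[(\Gamma+\mathcal LW)(X(t))]\ge0\qquad\text{for all }t. \tag{16}
$$

*Step 1: Reduction to one inequality per state.* To each state $(s,o)$ with $s\ge1$, assign the degradation and the binding which leave it and the unbinding which enters it. Every transition is assigned exactly once. We show that the contribution of each state to (16) is nonnegative.

Fix the state, drop the arguments of $U,g,\delta,\eta$, and write $k=k_o$. Put

$$
\theta=\frac{n-1}{n},\qquad \omega=\frac{U(s-1,o)}{n-1}-g,
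$$

with $\omega=0$ if $n=1$. Then $U/n=g+\theta\omega$, and

$$
\begin{aligned}
g^2+W(s-1,o)-W(s,o)&=\theta\omega^2,\\
W(s-1,o+1)-W(s,o)&=2\delta(g+\theta\omega)+(1-\theta)\delta^2\qquad(o<C).
\end{aligned}
$$

If $o=C$, only the degradation is assigned, and its contribution is nonnegative.

Let $o<C$. By (7), the fluxes of the degradation, the binding, and the unbinding equal $\varepsilon sP_t(s,o)$ times $1$, $k$, and $k+y$, respectively, for some $y\in[-k,y^*]$. The contribution is therefore $\varepsilon sP_t(s,o)\,E(y)$, where

$$
E(y)=\theta\omega^2+(2k+\theta y)\delta^2-2y\delta(g+\theta\omega).
$$

Since $g+\theta\omega=U/n\ge0$, we have $E(-k)\ge0$. As $E$ is affine, it remains to treat $y=y^*\in[0,1]$. With $z=1-y$, (5) gives

$$
E=\theta(\omega-y\delta)^2+z(2k+\theta y)\delta^2-2y\delta\eta/\varepsilon. \tag{17}
$$

If $o=0$, then $\eta=0$ and $E\ge0$. Assume from now on that $o\ge1$, so that $n\ge2$ and $\theta\ge1/2$.

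*Step 2: Slow degradation.* By (8), $y\eta/\varepsilon\le z(k+y)\delta-y/\varepsilon$. Substituting this in (17) gives

$$
E\ge y\delta\,[\,2/\varepsilon-(2-\theta)z\delta\,].
$$

This is nonnegative if $1/\varepsilon\ge(2-\theta)/2$. Assume therefore that $1/\varepsilon<(2-\theta)/2$.

*Step 3: A lower bound on $\omega$.* By Lemma 1(d), $U(s-1,o)\ge U(0,o)+(s-1)g$. Furthermore, $\delta(1,\cdot)=1$ and (5) give

$$
U(0,o)=\sum_{i=0}^{o-1}[1+g(1,i)]\ge\sum_{i=0}^{o-1}(1+k_i)=o\Big(1+k+\frac{a(o+1)}{2\varepsilon}\Big).
$$

Since $g\le k+\eta/\varepsilon$, we obtain

$$
\omega\ge\frac o{n-1}\Big(1+\frac{a(o+1)}{2\varepsilon}-\frac\eta\varepsilon\Big).
$$

Lemma 1(a) gives $ao\ge(1+\varepsilon)\eta$, and $o\le n-1$ gives $(o+1)/o\ge1/\theta$. Hence,

$$
\frac{a(o+1)}{2\varepsilon}-\frac\eta\varepsilon\ge\frac{\eta}{2\theta}\Big(1-\frac{2\theta-1}{\varepsilon}\Big)\ge\frac{\eta}{4\theta},
$$

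where we used $(2\theta-1)(2-\theta)\le1$ for $1/2\le\theta\le1$.

Next, $(s-1)\tau(s-1,o-1)\le1-\delta$. This is trivial for $s=1$. For $s\ge2$, it follows from (4) and $\tau(s-1,o-1)\le\tau(s-2,o)$, which holds by Lemma 1(b). Thus, $o/(n-1)\ge\eta/(\eta+1-\delta)$. Writing $\xi=\omega/\delta-1$, we have shown that

$$
1+\xi\ge\frac{\eta}{\delta(\eta+1-\delta)}\Big(1+\frac\eta{4\theta}\Big). \tag{18}
$$

*Step 4: Fast degradation.* Put $\psi=2\eta/(1+\eta)\in(0,2)$ and $\xi^+=\max(\xi,0)$. By (8), $2y\eta/\varepsilon\le\psi z(k+y)\delta$. Also,

$$
(\omega-y\delta)^2=\delta^2(\xi+z)^2\ge4yz\delta^2\xi^+ .
$$

Substituting both bounds in (17) and using $\psi<2$ gives

$$
E\ge yz\delta^2\,\big[\theta(1+4\xi^+)-\psi\big].
$$

It remains to show that the bracket is nonnegative.

Suppose first that $\eta\ge1$ or $s=1$. Then $\delta(\eta+1-\delta)\le\eta$, and (18) gives $\xi\ge\eta/(4\theta)$. The bracket is at least

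$$
\theta+\eta-\psi=\theta-\frac{\eta(1-\eta)}{1+\eta}\ge\frac12-\frac14>0 .
$$

Otherwise, $\eta<1$ and $s\ge2$, so that $\psi<1$ and $\theta\ge2/3$. If $\psi\le\theta$, the bracket is clearly nonnegative. If $\psi>\theta$, we insert $\delta(\eta+1-\delta)\le(1+\eta)^2/4$ in (18) and obtain

$$
\xi\ge\frac{\psi^2}{4\theta}-(1-\psi)^2 .
$$

The bracket is then at least

$$
\theta\big[1-4(1-\psi)^2\big]-\psi(1-\psi)\ge\frac23\cdot\frac59-\frac14>0 .
$$

Thus, $E\ge0$ in all cases, and (16) follows. $\blacksquare$

## References

[1] S. Lotter, M. Schäfer, and R. Schober, "Molecular noise in synaptic communication," arXiv:2201.05431, 2022.

[2] S. Lotter, M. Schäfer, J. Zeitler, and R. Schober, "Saturating receiver and receptor competition in synaptic DMC: Deterministic and statistical signal models," arXiv:2103.05341, 2021.

[3] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, pp. 467–473, 1987.

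[4] F. Rieke and D. A. Baylor, "Origin of reproducibility in the responses of retinal rods to single photons," *Biophys. J.*, vol. 75, pp. 1836–1857, 1998.

[5] J. P. Garrahan, "Simple bounds on fluctuations and uncertainty relations for first-passage times of counting observables," *Phys. Rev. E*, vol. 95, 032134, 2017.

[6] I. Di Terlizzi and M. Baiesi, "Kinetic uncertainty relation," *J. Phys. A*, vol. 52, 02LT03, 2019.

[7] A. Pal, S. Reuveni, and S. Rahav, "Thermodynamic uncertainty relation for first-passage times on Markov chains," arXiv:2103.16578, 2021.

[8] K. Prech, G. T. Landi, F. Meier, N. Nurgalieva, P. P. Potts, R. Silva, and M. T. Mitchison, "Optimal time estimation and the clock uncertainty relation for stochastic processes," arXiv:2406.19450, 2024.

[9] K. Macieszczak, "Ultimate kinetic uncertainty relation and optimal performance of stochastic clocks," arXiv:2407.09839, 2024.

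[10] T. E. Harris, "A correlation inequality for Markov processes in partially ordered state spaces," *Ann. Probab.*, vol. 5, pp. 451–454, 1977.
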